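# Does Global Training of a Deep Linear ResNet Need a Balance Bootstrap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Must inter-layer balance be tracked in order to prove that gradient descent trains a deep linear residual network from the spectral-balance basin? Anonymous (2026) prove forward invariance and linear convergence by a first-exit argument that couples the loss to two radial coordinates and a shape coordinate. We show that this coupling can be removed. Their radial margins leave room for a fixed convex box around the initialization, and every estimate needed for convergence holds throughout that box. A standard induction confines the iterates to the box and gives the rate. The shape bound follows afterward from one telescoping sum. The proof is self-contained and recovers the theorem with its original constants. It also shows that the relative-step parameter and two of the three step-size conditions can be dropped, and that convergence does not require the shape-margin hypothesis.

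## 1 Introduction

A depth-$L$ linear residual network represents the product

$$P(F)=F_L\cdots F_1,\qquad F_\ell=I+W_\ell,$$

and gradient descent (GD) moves all factors at once. Anonymous (2026) describe a factorization by two radial coordinates $r_\pm$ and a shape coordinate $\Theta_{\rm sh}$. Their main result (Theorem 5.2 there, with its consequence Theorem 6.1) gives explicit conditions under which GD started in an inner basin stays in an outer basin and converges linearly.

The estimates in their proof depend on one another. Gradient bounds at time $t$ use the shape at time $t$. The shape bound uses descent and a floor on the singular values, and both of these use the shape. The loop is closed by a first-exit argument, supported by a relative-step analysis of update segments that may leave the basin. We ask: *can the same theorem be proved without this loop?*

**A fixed box.** We use the shape of the *initial* factors to bound their partial products. If each factor then moves by at most $\delta$ in operator norm, each logarithmic singular value moves by at most $\delta/m_1$, where $m_1$ is a floor on the singular values. The radial margins absorb this change when $\delta$ is the total distance allowed by the claimed convergence rate. All product bounds therefore hold on the convex set

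$$\mathcal K=\{F:\ \|F_\ell-F_\ell^{(0)}\|\le\delta\ \text{ for all }\ell\},$$

whether or not its points satisfy the shape constraint of the outer basin.

**Shape after convergence.** Decay of the loss up to time $t$ places the next iterate in $\mathcal K$. Convexity places the whole update segment there, and descent follows. Once this is known for all $t$, the shape estimate is a direct calculation.

**Contributions.** We give (i) a box lemma that separates convergence from the evolution of shape; (ii) a complete proof of the original theorem with no relative-step smoothness, radial drift estimate, or exit-point analysis; and (iii) by the same argument, convergence under weaker hypotheses, with no absolute cap on the initial shape. Beyond basic linear algebra, the proof uses only Weyl's inequality, Taylor's formula, and the power series of $\exp$ and $\log$.

## 2 Related Work

**The spectral-balance theorem.** The theorem, its coordinates, and its constants are due to Anonymous (2026), whose proof is the only earlier one we know. We retain three of their ideas: centering the logarithmic singular values, comparing additive with logarithmic imbalance, and charging imbalance drift to the decrease of the loss. Each is proved here, and no lemma of that paper is assumed.

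**Convergence near initialization.** Linear convergence from gradient dominance and descent goes back to Polyak (1963). Confinement to a neighborhood of the initialization is also an established method (Du and Hu, 2019; Oymak and Soltanolkotabi, 2019; Chatterjee, 2022). Zou et al. (2020) analyze the present model at $W_\ell=0$, and our gradient and descent estimates are of the same type as theirs. Our induction follows Nguyen and Mondelli (2020) and Nguyen (2021): bound the next displacement by a geometric sum, apply Weyl's inequality, and then prove descent. Nguyen (2021) also expands the square loss exactly, as we do. Our contribution is to show that this method reaches the spectral-balance theorem with no loss in its constants.

**Balancedness and matrix functions.** Gradient flow conserves adjacent Gram differences (Du et al., 2018), and under GD they drift only at second order (Arora et al., 2019; Nguegnang et al., 2024). We derive both directions of the additive-to-logarithmic comparison from one known Lipschitz bound for power series; see, for example, Dragomir (2015). Appendix F compares the two proofs step by step.

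## 3 Setup and Box Geometry

**Model and objective.** The factors are square, and $\|\cdot\|$ denotes the operator norm. Let $A$ have full column rank, $B$ full row rank, and $X$ rank $r\ge1$. Put

$$f(P)=\tfrac12\|BPAX-Y\|_F^2,\qquad \mathcal L(F)=f(P(F)),\qquad \mathcal L^\star=\min_\Phi\tfrac12\|\Phi X-Y\|_F^2,$$

$$\mathcal E=\mathcal L-\mathcal L^\star,\qquad \alpha=\sigma_{\min}(B)\sigma_{\min}(A)\sigma_r(X),\qquad \beta=\|B\|\,\|AX\|.$$

With $Q_\ell=F_L\cdots F_{\ell+1}$ and $R_\ell=F_{\ell-1}\cdots F_1$, the chain rule gives

$$G_\ell:=\nabla_{F_\ell}\mathcal L=Q_\ell^\top HR_\ell^\top,\qquad H:=\nabla f(P(F))=B^\top(BP(F)AX-Y)X^\top A^\top. \tag{1}$$

GD is the iteration $F_\ell^{(t+1)}=F_\ell^{(t)}-\eta G_\ell^{(t)}$ with $\eta=\eta_0/L$. We write $\mathcal E_t=\mathcal E(F^{(t)})$.

**Radial and shape coordinates.** For invertible factors, start from any orthogonal $C_0$ and take successive polar decompositions $F_\ell C_{\ell-1}=C_\ell S_\ell$, with $C_\ell$ orthogonal and $S_\ell\succ0$. The coordinates are

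$$r_-=\sum_\ell\log\sigma_{\min}(F_\ell),\qquad r_+=\sum_\ell\log\|F_\ell\|,\qquad \Theta_{\rm sh}=L\sum_{\ell<L}\|\log S_{\ell+1}-\log S_\ell\|.$$

The basin $\mathcal B(\rho_-,\rho_+,\theta)$ is defined by $\pm r_\pm\le\rho_\pm$ and $\Theta_{\rm sh}\le\theta$. Since $F_{\ell+1}^\top F_{\ell+1}=C_\ell S_{\ell+1}^2C_\ell^\top$ and $F_\ell F_\ell^\top=C_\ell S_\ell^2C_\ell^\top$,

$$\Theta_{\rm sh}=\frac L2\sum_{\ell<L}\big\|\log(F_{\ell+1}^\top F_{\ell+1})-\log(F_\ell F_\ell^\top)\big\|. \tag{2}$$

The polar factors play no further role.

**Constants and standing assumptions.** Fix basins $\mathcal B_i=\mathcal B(\rho_-^{(i)},\rho_+^{(i)},\theta_i)$ for $i=0,1$, with $\theta_1\ge\theta_0$. Fix $F^{(0)}\in\mathcal B_0$ with $\mathcal E_0>0$. With $\lambda=(L-1)/L^2$, the constants of Anonymous (2026) are

$$A_\pm=\tfrac{L-1}{L}\rho_\pm^{(1)}+\lambda\theta_1,\qquad A_{++}=\tfrac{L-2}{L}\rho_+^{(1)}+2\lambda\theta_1,\qquad \mu_1=\alpha^2e^{-2A_-},$$

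$$M_0=e^{\rho_+^{(0)}/L+\lambda\theta_0},\qquad m_1=e^{-\rho_-^{(1)}/L-\lambda\theta_1}.$$

We add a gradient scale, a box radius, and a curvature bound:

$$b=\beta e^{A_+},\qquad \delta=\frac{2b\sqrt{2\mathcal E_0}}{L\mu_1},\qquad \Lambda=b^2+\beta\sqrt{2\mathcal E_0}\,e^{A_{++}}.$$

When $L=1$, the second term of $\Lambda$ is omitted. Through Section 5 we assume

$$\rho_\pm^{(1)}-\rho_\pm^{(0)}\ge\frac{L\delta}{m_1},\qquad 0<\eta_0\le\frac1\Lambda. \tag{3}$$

The hypotheses of the original theorem imply (3), as we check in Appendix E.

**The box.** Let $\mathcal K=\{F:\max_\ell\|F_\ell-F_\ell^{(0)}\|\le\delta\}$.

**Lemma 3.1 (Spectral bounds on the box).** *The initial factors satisfy $\|F_\ell^{(0)}\|\le M_0$. For every $F\in\mathcal K$, every $\ell$, and all $i\ne j$,*

$$\sigma_{\min}(F_\ell)\ge m_1,\qquad \pm r_\pm(F)\le\rho_\pm^{(1)},\qquad \prod_{k\ne\ell}\|F_k^{\pm1}\|\le e^{A_\pm},\qquad \prod_{k\ne i,j}\|F_k\|\le e^{A_{++}}. \tag{4}$$

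The lemma assumes nothing about $\Theta_{\rm sh}(F)$, and this is what removes the loop. It is proved in Appendix A.

**Differences and logarithms.** The following comparison is needed only for the final shape bound. It is equivalent to Proposition 3.1 of Anonymous (2026), and Appendix B gives a shorter proof.

**Lemma 3.2 (Two-sided comparison).** *If $U,V$ are symmetric with spectra in $[u,v]\subset(0,\infty)$, then*

$$u\,\|\log U-\log V\|\le\|U-V\|\le v\,\|\log U-\log V\|. \tag{5}$$

## 4 Gradient Bounds and Descent

The bounds on products that omit one factor control the layer gradients. Together with the bound on products that omit two, they also control the curvature along any segment in $\mathcal K$.

**Lemma 4.1 (Gradient bounds and descent on the box).** *For every $F\in\mathcal K$ and every $\ell$,*

$$2\mu_1\mathcal E(F)\le\|G_\ell\|_F^2\le2b^2\mathcal E(F). \tag{6}$$

*If also $\mathcal E(F)\le\mathcal E_0$ and $F-\eta G\in\mathcal K$, then*

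$$\mathcal L(F-\eta G)\le\mathcal L(F)-\frac\eta2\sum_\ell\|G_\ell\|_F^2. \tag{7}$$

Because $f$ is quadratic, we can expand it exactly at $P(F)$. Only the residual at $F$ enters, so no residual bound along the segment is needed. The proof is in Appendix C.

## 5 Finite-Step Confinement

**Staying in the box.** Put $q=1-\eta_0\mu_1/2$. If the claimed rate holds at time $t$, then (6) bounds the next step of each factor by $\delta(q^t-q^{t+1})$. These bounds sum to $\delta$.

**Reading off the shape.** The Gram differences change by terms of order $\eta^2\|G_\ell\|_F^2$, whose sum over time is controlled by (7). Lemma 3.2 converts the total into a bound on (2).

**Theorem 5.1 (Confinement, rate, and shape).** *Under (3), we have $0<\eta_0\mu_1\le1$. For every $t\ge0$, the iterate $F^{(t)}$ lies in $\mathcal K$ and satisfies (7), and*

$$\mathcal E_t\le(1-\eta_0\mu_1)^t\mathcal E_0, \tag{8}$$

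$$\Theta_{\rm sh}(F^{(t)})\le\frac{M_0^2\theta_0+2\eta_0\mathcal E_0}{m_1^2}. \tag{9}$$

The proof is in Appendix D. It establishes (8) before considering the shape of any iterate other than $F^{(0)}$.

## 6 Forward Invariance and Global Linear Convergence

We now state the original result in full, and no longer assume (3). For $0<\xi<1$, its remaining constants are $\beta_F=\|B\|\,\|AX\|_F$ and

$$A_{\rm rel}=\tfrac{L-1}{L}\rho_+^{(1)}+\tfrac1L\rho_-^{(1)}+2\lambda\theta_1,\qquad C_{\rm rad}=\frac{2\sqrt2\,\beta}{(1-\xi)\alpha^2}\,e^{A_{\rm rel}+2A_-},$$

$$C_{\rm sm}=\beta^2e^{2(A_++\xi)}+\beta\Big[\sqrt{2\mathcal L(F^{(0)})}+\beta_Fe^{\rho_+^{(1)}}(e^\xi-1)\Big]e^{A_{++}+\xi},$$

with $C_{\rm sm}=\beta^2$ when $L=1$.

**Theorem 6.1 (Anonymous, 2026, Theorems 5.2 and 6.1).** *Let $F^{(0)}\in\mathcal B_0$, $\mathcal E_0>0$, $\theta_1>\theta_0$, and $0<\xi<1$. Suppose that*

$$0<\eta_0\le\min\left\{\frac1{C_{\rm sm}},\ \frac{\xi e^{-A_{\rm rel}}}{\beta\sqrt{2\mathcal E_0}},\ \frac1{\mu_1}\right\}, \tag{10}$$

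$$\rho_\pm^{(1)}-\rho_\pm^{(0)}>C_{\rm rad}\sqrt{\mathcal E_0}, \tag{11}$$

$$\theta_1>\frac{M_0^2\theta_0+2\eta_0\mathcal E_0}{(1-\xi)^2m_1^2}. \tag{12}$$

*Then $0<\eta_0\mu_1\le1$, and every iterate has invertible factors, lies in $\mathcal B_1$, and satisfies (7) and (8). In particular, $\mathcal L(F^{(t)})\to\mathcal L^\star$. For $0<\varepsilon<\mathcal E_0$, we have $\mathcal E_t\le\varepsilon$ whenever $t\ge(\eta_0\mu_1)^{-1}\log(\mathcal E_0/\varepsilon)$.*

This follows from Theorem 5.1 by comparing constants; see Appendix E. The deduction uses only the first entry of the minimum in (10). It uses (12) only to place the right side of (9) below $\theta_1$.

**A larger range of initial shapes.** For $L\ge2$, condition (12) caps the initial shape however small the loss and the step may be. Indeed, $\rho_+^{(0)}+\rho_-^{(1)}\ge r_+(F^{(0)})-r_-(F^{(0)})\ge0$ gives $M_0/m_1\ge e^{\lambda\theta_1}$. Hence (12) forces

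$$\theta_0<\theta_1e^{-2\lambda\theta_1}\le\frac1{2e\lambda},$$

and the last quantity is $2/e$ at depth two. In Theorem 5.1 one may take $\theta_1=\theta_0$ of any size and any positive radial margins, provided $\mathcal E_0$ and $\eta_0$ are small enough for (3).

The initial shape still limits the step. The constant $\Lambda$ contains the factor $e^{2\lambda\theta_1}$, which is $e^{\theta_1/2}$ at depth two. This agrees with the shape obstruction of Anonymous (2026).

## 7 Limitations and Conclusion

The spectral-balance theorem follows from confinement to a fixed box and a subsequent estimate of the shape. Its radial margins already keep each factor close to its initial value, so preservation of balance is not needed for convergence. For the same reason, our argument does not cover trajectories that travel far, and like the original it requires invertible factors. We have not revisited the separate obstruction and near-identity results of Anonymous (2026), on which the main theorem does not depend.

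## A Proof of the Spectral Bounds on the Box

We use Weyl's inequality in the following form: each ordered singular value of a matrix, and each ordered eigenvalue of a symmetric matrix, is 1-Lipschitz in the operator norm.

*Proof of Lemma 3.1.* Put $x_\ell^\pm(F)=\log\|F_\ell^{\pm1}\|$, so that $\sum_\ell x_\ell^\pm=\pm r_\pm$.

**At initialization.** The number $x_\ell^\pm$ is the top eigenvalue of both $\pm\frac12\log(F_\ell^\top F_\ell)$ and $\pm\frac12\log(F_\ell F_\ell^\top)$. By (2) and Weyl's inequality, $\sum_{\ell<L}|x_{\ell+1}^\pm-x_\ell^\pm|\le\theta_0/L$ at $F^{(0)}$. For a fixed sign, each $x_\ell^\pm$ is therefore within $\theta_0/L$ of the other $L-1$ values, and so within $\lambda\theta_0$ of the mean of all $L$. The deviations from the mean sum to zero, so their sum over a set $J$ of layers can be bounded using either $J$ or its complement. This gives

$$\sum_{\ell\in J}x_\ell^\pm(F^{(0)})\le\frac{|J|}L\rho_\pm^{(0)}+\min\{|J|,L-|J|\}\,\lambda\theta_0. \tag{13}$$

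Taking $|J|=1$ yields $\|F_\ell^{(0)}\|\le M_0$ and, by (3),

$$\sigma_{\min}(F_\ell^{(0)})\ge e^{-\rho_-^{(0)}/L-\lambda\theta_0}\ge m_1e^{\delta/m_1}\ge m_1+\delta.$$

**On the box.** For $F\in\mathcal K$, each singular value of $F_\ell$ is within $\delta$ of its initial value, and hence is at least $m_1$. The logarithm is $1/m_1$-Lipschitz on $[m_1,\infty)$, so $x_\ell^\pm(F)\le x_\ell^\pm(F^{(0)})+\delta/m_1$. By (13) and (3),

$$\sum_{\ell\in J}x_\ell^\pm(F)\le\frac{|J|}L\rho_\pm^{(1)}+(L-|J|)\lambda\theta_1.$$

The cases $|J|=L$, $L-1$, and $L-2$ give the last three bounds in (4). ∎

## B Proof of the Two-Sided Comparison

*Proof of Lemma 3.2.* If $\|T_1\|,\|T_2\|\le s$, the identity $T_1^k-T_2^k=\sum_{i=0}^{k-1}T_1^i(T_1-T_2)T_2^{k-1-i}$ gives $\|T_1^k-T_2^k\|\le ks^{k-1}\|T_1-T_2\|$. Thus every power series $h$ with nonnegative coefficients and radius of convergence greater than $s$ satisfies

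$$\|h(T_1)-h(T_2)\|\le h'(s)\,\|T_1-T_2\|.$$

For the left inequality in (5), take $h(z)=-\log(1-z)$, $T_1=I-U/v$, $T_2=I-V/v$, and $s=1-u/v$. For the right inequality, take $h=\exp$, $T_1=\log(U/u)$, $T_2=\log(V/u)$, and $s=\log(v/u)$. In both cases $h'(s)=v/u$, which gives the claim. ∎

## C Proof of the Gradient Bounds and Descent

*Proof of Lemma 4.1.*

**Gradient bounds.** Let $\Pi$ be the orthogonal projector onto the row space of $X$, and put $N=(BP(F)AX-Y)\Pi$. The residual is the orthogonal sum $N-Y(I-\Pi)$, and $\mathcal L^\star=\frac12\|Y(I-\Pi)\|_F^2$. Therefore $\|N\|_F^2=2\mathcal E(F)$ and $H=B^\top NX^\top A^\top$. The maps $B^\top$ and $A$ are injective, and the rows of $N$ lie in the row space of $X$, on which $X$ has smallest singular value $\sigma_r(X)$. Hence

$$\alpha\sqrt{2\mathcal E(F)}\le\|H\|_F\le\beta\sqrt{2\mathcal E(F)}. \tag{14}$$

Applying (4) to $G_\ell=Q_\ell^\top HR_\ell^\top$ and to $H=Q_\ell^{-\top}G_\ell R_\ell^{-\top}$ gives $e^{-A_-}\|H\|_F\le\|G_\ell\|_F\le e^{A_+}\|H\|_F$. This proves (6).

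**Descent.** Put $p(s)=P(F-s\eta G)$ and $g=\eta\sum_\ell\|G_\ell\|_F$. By convexity, $F-s\eta G\in\mathcal K$ for $s\in[0,1]$. The derivative $p'$ is a sum over layers $\ell$ of the product with factor $\ell$ replaced by $-\eta G_\ell$. The derivative $p''$ is the analogous sum over ordered pairs of distinct layers, and vanishes if $L=1$. By (4),

$$\|p'(s)\|_F\le e^{A_+}g,\qquad \|p''(s)\|_F\le e^{A_{++}}g^2.$$

For $\Delta=p(1)-p(0)$, Taylor's formula gives $\|\Delta\|_F\le e^{A_+}g$ and $\|\Delta-p'(0)\|_F\le\frac12e^{A_{++}}g^2$, with $\Delta=p'(0)$ if $L=1$. Expanding the quadratic $f$, and using (14) with $\mathcal E(F)\le\mathcal E_0$, we obtain

$$\mathcal L(F-\eta G)-\mathcal L(F)=\langle H,\Delta\rangle+\tfrac12\|B\Delta AX\|_F^2\le\langle H,p'(0)\rangle+\tfrac12\Lambda g^2.$$

By (1), $\langle H,p'(0)\rangle=-\eta\sum_\ell\|G_\ell\|_F^2$. By Cauchy–Schwarz, $g^2\le\eta_0\eta\sum_\ell\|G_\ell\|_F^2$. Since $\eta_0\Lambda\le1$, (7) follows. ∎

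## D Proof of the Confinement Theorem

*Proof of Theorem 5.1.* At $F^{(0)}$, (6) gives $\mu_1\le b^2\le\Lambda$, so $0<\eta_0\mu_1\le1$. Put $q=1-\eta_0\mu_1/2\in[\frac12,1)$. Then $0\le1-\eta_0\mu_1\le q^2$ and $\eta b\sqrt{2\mathcal E_0}=\delta(1-q)$.

**Confinement and rate.** We prove by induction that

$$\max_\ell\|F_\ell^{(t)}-F_\ell^{(0)}\|\le\delta(1-q^t),\qquad \mathcal E_t\le(1-\eta_0\mu_1)^t\mathcal E_0.$$

Both bounds hold at $t=0$. If they hold at $t$, then $F^{(t)}\in\mathcal K$, and (6) gives

$$\eta\|G_\ell^{(t)}\|\le\eta b\sqrt{2\mathcal E_0}\,q^t=\delta(q^t-q^{t+1}).$$

This proves the first bound at $t+1$, so $F^{(t+1)}\in\mathcal K$. Now (7) applies at $F^{(t)}$, and with (6) it gives

$$\mathcal E_{t+1}\le\mathcal E_t-\eta L\mu_1\mathcal E_t=(1-\eta_0\mu_1)\mathcal E_t.$$

The induction is complete.

**Shape.** Let $D_\ell=F_{\ell+1}^\top F_{\ell+1}-F_\ell F_\ell^\top$ and $d_t=\sum_{\ell<L}\|D_\ell^{(t)}\|$. By (1), both $F_{\ell+1}^\top G_{\ell+1}$ and $G_\ell F_\ell^\top$ equal $Q_\ell^\top HR_{\ell+1}^\top$. The terms linear in $\eta$ therefore cancel, and one GD step changes $D_\ell$ by $\eta^2(G_{\ell+1}^\top G_{\ell+1}-G_\ell G_\ell^\top)$. By (7),

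$$d_{t+1}-d_t\le2\eta^2\sum_\ell\|G_\ell^{(t)}\|_F^2\le4\eta(\mathcal E_t-\mathcal E_{t+1}),$$

so $d_t\le d_0+4\eta\mathcal E_0$. By Lemma 3.1, the Gram matrices in (2) have eigenvalues at least $m_1^2$ at all times and at most $M_0^2$ at time $0$. The left side of (5) at time $t$ and the right side at time $0$ give

$$\frac{2m_1^2}{L}\,\Theta_{\rm sh}(F^{(t)})\le d_t\le d_0+4\eta\mathcal E_0\le\frac{2M_0^2\theta_0+4\eta_0\mathcal E_0}{L}.$$

This is (9). ∎

## E Proof of Forward Invariance and Global Linear Convergence

*Proof of Theorem 6.1.* Since $\mathcal E_0\le\mathcal L(F^{(0)})$ and $\xi>0$, we have $\Lambda\le C_{\rm sm}$; for $L=1$ both equal $\beta^2$. Since $e^{A_{\rm rel}}=e^{A_+}/m_1$,

$$C_{\rm rad}\sqrt{\mathcal E_0}=\frac{2b\sqrt{2\mathcal E_0}}{(1-\xi)\mu_1m_1}=\frac{L\delta}{(1-\xi)m_1}\ge\frac{L\delta}{m_1}.$$

Thus (10) and (11) imply (3). Theorem 5.1 gives $0<\eta_0\mu_1\le1$, together with (7), (8), and $F^{(t)}\in\mathcal K$ for all $t$. By (4), the factors are invertible and $\pm r_\pm(F^{(t)})\le\rho_\pm^{(1)}$. By (9) and (12), $\Theta_{\rm sh}(F^{(t)})<\theta_1$. Hence $F^{(t)}\in\mathcal B_1$. The limit and the iteration count follow from (8) and $1-x\le e^{-x}$. ∎

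## F Comparison with the Original Proof

Table 1 lists the steps that have been removed or replaced. Appendix letters in the middle column refer to Anonymous (2026). The least-squares estimate (14) and the Gram-drift calculation are essentially the same in both proofs.

**Table 1: The two proofs of Theorem 6.1.**

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Product bounds | Derived from the shape of the current iterate (A) | Derived once from the initial shape, and valid on all of $\mathcal K$ |
| Additive and logarithmic imbalance | Sylvester, resolvent, and Duhamel integrals (B) | One power-series bound, applied twice |
| Update segment | Relative-step parameter $\xi$, its own step-size condition, and inflated product bounds (D) | Convexity of $\mathcal K$ |
| Residual along the segment | Separate integral estimate (D) | Not needed |
| Singular-value floor | Separate argument at the exit point (E, G) | Holds on $\mathcal K$ |
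| Radial coordinates | One-step logarithmic drift, summed over time (F) | Bounded on $\mathcal K$ |
| Closing the argument | First exit for three coordinates, with an inner induction on the loss (G) | One induction on distance and loss, with shape computed afterward |
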